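\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{array}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\rms}{\mathcal{M}_k(\mathbb{R})}
\newcommand{\D}{\mathcal{D}}
\newcommand{\SN}{\mathcal{S}_N}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{Non-Analytic Functions of Large Matrices with Real Spectrum:\\ Sharp Trade-offs Between Smoothness and Diagonalizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how smooth $f$ must be for its Chebyshev expansion to converge to $f(A)$ uniformly over matrices of all sizes, given how well they can be diagonalized. We consider real matrices of norm at most $1/2$ which, for every $0<\delta\le1$, lie within $\delta$ of a matrix with real eigenvalues and eigenvector condition number $O(\delta^{-\gamma})$. For $\gamma<1$, the worst case loses exactly $\gamma/(1-\gamma)$ in the exponent of the convergence rate. For $\gamma=1$, infinite differentiability is not enough. For $\gamma>1$, the critical smoothness is the Gevrey class of order $1/\log_2\frac{2\gamma}{1+\gamma}$. For a general family of faster growing condition numbers, we obtain a necessary and sufficient condition for the existence of compactly supported functions that are uniformly bounded on the matrices. The transition occurs at the condition number $\delta^{-\log_2\log(1/\delta)}$.
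\end{abstract}

\section{Introduction}

Let $\rms$ be the set of real $k\times k$ matrices whose eigenvalues are real. If $A\in\rms$ is diagonalizable, then $f(A)$ makes sense for every real function $f$, while a Jordan block of size $m$ calls for $m-1$ derivatives~\cite[Chapter 1]{higham}. Sharon and Shkolnisky~\cite{SS} showed that the same trade-off governs the evaluation of $f(A)$ by Chebyshev expansions. Away from the endpoints of $[-1,1]$, their bound on the convergence rate loses $m-1$ powers of the expansion length. They also pointed out that its constant involves the condition number of the Jordan basis and the size of the matrix. A second bound of theirs, based on an idea of Mathias~\cite{mathias}, has no explicit dependence on the size, but its constant still depends on $A$.

This dependence cannot be avoided as long as diagonalizability is measured by $m$, because an arbitrarily small perturbation makes $m=1$. A stable measure goes back to Davies~\cite{davies}: the smallest eigenvector condition number within distance $\delta$ of $A$. When complex eigenvalues are allowed and $\norm{A}\le1$, this number is $O(k^{3/2}/\delta)$ by a theorem of Banks, Kulkarni, Mukherjee and Srivastava~\cite{BKMS}; see~\cite{JSS} for real perturbations and~\cite{colbrook} for deterministic ones. However, a non-analytic function of a real variable has no canonical values off the real line. We therefore require the nearby matrix to have real eigenvalues, and denote the resulting condition number by $\kappa_A(\delta)$. Our question is which functions can be evaluated, uniformly in $k$, given only a bound on $\kappa_A$.

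The classical constructions of non-analytic functional calculi~\cite{dynkin,LM} assume a bound on the resolvent or on $e^{itA}$, which is the unknown here. The continuity of $A\mapsto f(A)$ on diagonalizable matrices is studied in~\cite{niemiec}. Perturbation theory in the style of Bauer and Fike~\cite{BF} controls the resolvent at distances larger than $\delta\kappa_A(\delta)$ from the real line. This is effective when $\kappa_A(\delta)=O(\delta^{-\gamma})$ with $\gamma<1$, and the upper bound in the first row of Table~\ref{tab:main} is of that classical type. For $\gamma\ge1$ it gives no information near the real line. To our knowledge, the other bounds in the table are new.

\subsection*{Our contribution}

We find the worst case growth of $T_n(A)$ over all matrices of norm at most $1/2$, of all sizes, that obey a given bound on $\kappa_A$. The norm may be any $\ell^p$ operator norm. The normalization is achieved by rescaling, and it keeps the spectrum away from $\pm1$. The main cases appear in Table~\ref{tab:main}. The negative statements in the last three rows say that $f(A)$ itself is unbounded, so they are not tied to a method of evaluation.

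\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.5}
\small
\begin{tabular}{c|c|p{6.3cm}}
Bound on $\kappa_A(\delta)$ & Worst case of $\norm{T_n(A)}$ & The function \\ \hline\hline
$K\delta^{-\gamma}$, $0<\gamma<1$ & $n^{s+o(1)}$, \ $s=\frac{\gamma}{1-\gamma}$ & Error $O(N^{s-r})$ at length $N$, if $f^{(r)}$ has bounded variation and $r>s$ \\ \hline
$K\delta^{-1}$ & $\exp\Theta(\log^2 n)$ & Any Gevrey class suffices; $C^\infty$ does not \\ \hline
$K\delta^{-\gamma}$, $\gamma>1$ & $\exp\Theta(n^{\beta})$, \ $\beta=\log_2\frac{2\gamma}{1+\gamma}$ & Gevrey orders below $1/\beta$ suffice; orders above $1/\beta$ do not \\ \hline
$K\delta^{-\mu\log_2\log(1/\delta)}$ & $\exp\Theta\bigl(n/(\log n)^{1/\mu}\bigr)$ & Compactly supported filters exist if and only if $\mu<1$
\end{tabular}
\caption{Smoothness versus diagonalizability for $\norm{A}\le1/2$. No constant depends on the size or on the Jordan form of $A$. The last bound on $\kappa_A$ is written up to a bounded factor; see Corollary~\ref{cor:profiles}.}
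\label{tab:main}
\end{table}

The last two rows are instances of one law. Suppose that $\kappa_A(e^{-u})\le Ke^{\phi(u)}$, where $\phi$ is convex, $\phi(0)=0$, $\phi'(0)>1$ and $\phi(2u)=O(\phi(u))$. Then the worst case of $\log\norm{T_{2^j}(A)}$ is of order $\phi(u_j)$, where
\begin{equation}\label{eq:law}
u_0=1,\qquad u_{j+1}+\phi(u_{j+1})=2\phi(u_j).
\end{equation}
The recursion has a simple meaning. Connecting two copies of a matrix by a link of strength $e^{-u}$ squares the amplification, at the price of a factor $e^{-u}$ and of doubling the degree. A perturbation of size $e^{-u}$ cuts the link. We show that this mechanism can be realized with real spectra at every scale, and that no matrix does essentially better.

We also prove a converse in the spectral norm: a family on which $C^r$ functions are uniformly bounded satisfies $\kappa_A(\delta)=O(\delta^{-r-1})$. We do not claim that this last exponent is optimal. All our sharpness statements concern the worst case in a class, and an individual matrix may behave much better.

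\subsection*{The structure of the paper}

Section~\ref{sec:background} fixes the notation and quotes two classical theorems. Section~\ref{sec:main} contains the main theorem, the two lemmas behind it, and its consequences for convergence. Section~\ref{sec:examples} works out examples. The remaining calculations are in Appendix~\ref{apx:proofs}.

\section{Background and notation}\label{sec:background}

The Chebyshev polynomials are given by $T_n(\cos\theta)=\cos n\theta$. For a continuous $f$ on $[-1,1]$ we write
\[
\alpha_n[f]=\frac2\pi\int_0^\pi f(\cos\theta)\cos n\theta\,d\theta,\qquad
\SN(f)=\tfrac12\alpha_0[f]+\sum_{n=1}^N\alpha_n[f]T_n .
\]
When we say that $f^{(r)}$ has bounded variation, $r\ge1$ is an integer and $f^{(r-1)}$ is absolutely continuous.

\begin{theorem}[{\cite[Theorem 7.1]{trefethen}}]\label{thm:coef}
If $f^{(r)}$ has total variation $V<\infty$, then $\abs{\alpha_n[f]}\le \frac{2V}{\pi}(n-r)^{-r-1}$ for $n>r$.
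\end{theorem}

The Gevrey class $G^\sigma$, $\sigma\ge1$, consists of the functions with $\sup\abs{f^{(r)}}\le C^{r+1}(r!)^\sigma$ for some $C$ and all $r$. Taking $r$ to be a small multiple of $n^{1/\sigma}$ in Theorem~\ref{thm:coef} gives
\begin{equation}\label{eq:gevrey}
\abs{\alpha_n[f]}\le C\exp(-cn^{1/\sigma}),\qquad f\in G^\sigma .
\end{equation}
We put $\hat f(t)=\int f(x)e^{-itx}dx$. The next result is the usual criterion for non-quasianalyticity; see~\cite[Chapter IV]{koosis}.

\begin{theorem}[Paley--Wiener, Ingham, Levinson]\label{thm:PW}
Let $\omega\colon[0,\infty)\to[0,\infty)$ be nondecreasing. If $\int_1^\infty\omega(t)t^{-2}dt<\infty$, then every open interval contains the support of a nonzero continuous real function $\chi$ with $\abs{\hat\chi(t)}\le Ce^{-\omega(\abs t)}$. If the integral diverges, no nonzero continuous function of compact support satisfies such a bound.
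\end{theorem}

Unless stated otherwise, $\norm{\cdot}$ is the operator norm induced by $\ell^p$, for a fixed $1\le p\le\infty$. We write $\cond(Z)=\norm Z\norm{Z^{-1}}$. The positive constants $c,C$, and those implicit in $\asymp$, do not depend on the matrix or its size.

\section{Matrix Chebyshev expansion}\label{sec:main}

\subsection{Definitions and the growth of Chebyshev polynomials}

\begin{definition}
For a real square matrix $A$ and $\delta>0$, let
\[
\kappa_A(\delta)=\inf\left\{\cond(Z):\ \norm{A-Z^{-1}DZ}\le\delta,\ Z\text{ real},\ D\text{ real and diagonal}\right\}.
\]
\end{definition}

The function $\kappa_A$ is nonincreasing, and it equals $1$ for $\delta\ge\norm A$. For real $a\ne0$ and $b$ we have $\kappa_{aA+bI}(\delta)=\kappa_A(\delta/\abs a)$.

\begin{definition}
Let $K\ge1$, and let $\phi$ be a continuous convex function on $[0,\infty)$ with $\phi(0)=0$ and $\gamma:=\phi'(0)>0$. The class $\D=\D(\phi,K)$ consists of all $A\in\rms$, for all $k$, such that
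\[
\norm A\le\tfrac12\qquad\text{and}\qquad \kappa_A(e^{-u})\le Ke^{\phi(u)},\quad u\ge0 .
\]
\end{definition}

Thus $\phi(u)=\gamma u$ stands for the bound $K\delta^{-\gamma}$. In general, convexity gives
\begin{equation}\label{eq:slope}
\phi(u+v)\ge\phi(u)+\gamma v,\qquad u,v\ge0 .
\end{equation}
If $A\in\D$, $\abs a\le1$ and $\norm{aA+bI}\le1/2$, then $aA+bI\in\D$. We study
\[
\tau(n)=\sup_{A\in\D}\norm{T_n(A)},\qquad \Gamma(t)=\sup_{A\in\D}\norm{e^{itA}},
\]
and the quantity $\Gamma_0(t)$ obtained by restricting the second supremum to diagonalizable matrices. By the invariance just noted, $\Gamma$ and $\Gamma_0$ are even, and nondecreasing for $t\ge0$.

\begin{theorem}\label{thm:main}
The following hold as $n\to\infty$, for every $K\ge1$.
\begin{enumerate}
\item[(a)] If $\phi(u)=\gamma u$ with $0<\gamma<1$, then $n^{s-o(1)}\le\tau(n)\le Cn^s$, where $s=\gamma/(1-\gamma)$.
\item[(b)] If $\phi(u)=u$, then $\log\tau(n)\asymp\log^2n$.
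\item[(c)] Suppose that $\gamma>1$ and $\phi(2u)\le C\phi(u)$ for all $u\ge0$. Define $u_j$ by~\eqref{eq:law} and put $g_j=\phi(u_j)$. Then $\log\tau(n)\asymp g_{\lfloor\log_2n\rfloor}$.
\end{enumerate}
The same estimates hold for $\Gamma(n)$ and $\Gamma_0(n)$.
\end{theorem}

The upper bounds come from Lemma~\ref{lem:doubling}, and the lower bounds from Lemma~\ref{lem:construction}. The proof is completed in Appendix~\ref{apx:proofs}, where we choose the parameters in these lemmas, pass from $\Gamma$ to $\tau$, and solve~\eqref{eq:law} in the following cases.

\begin{corollary}\label{cor:profiles}
In the setting of Theorem~\ref{thm:main}(c), the following hold.
\begin{enumerate}
\item If $\phi(u)=\gamma u$, then $\log\tau(n)\asymp n^\beta$, where $\beta=\log_2\frac{2\gamma}{1+\gamma}$.
\item If $\phi(u)=\mu u\log_2(u+u_*)$ with $\mu>0$ and $u_*>2^{1/\mu}$, then $\log\tau(n)\asymp n/(\log n)^{1/\mu}$.
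\item If $\int_1^\infty du/\phi(u)<\infty$, then $\log\tau(n)\asymp n$. Otherwise, $\log\tau(n)=o(n)$.
\end{enumerate}
\end{corollary}

\subsection{Bounds by doubling}

Let $B$ be a diagonalizable neighbor of $A$. Expanding $e^{itA}$ around $B$ would introduce a condition number in every factor. We expand $e^{itB}$ around $A$ instead, at the first time when a trial bound on $e^{itA}$ fails. The condition number then appears only once.

\begin{lemma}\label{lem:doubling}
Let $\norm A\le1$ and $t_0>0$. Let $h$ be continuous and concave on $[0,\infty)$, with $h(t)>t$ on $[0,t_0]$. Suppose that
\begin{equation}\label{eq:super}
\kappa_A(\delta_t)\le\tfrac12e^{h(t)}\quad\text{for } t\ge t_0,\qquad\text{where}\quad \delta_t=\frac{e^{h(t)-2h(t/2)}}{3t}.
\end{equation}
Then $\norm{e^{itA}}<e^{h(t)}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The claim holds on $[0,t_0]$. If it fails later, there is a first $t>t_0$ with $\norm{e^{itA}}=e^{h(t)}$. By~\eqref{eq:super}, we can choose $B=A+E=Z^{-1}DZ$ with $\norm E\le\delta_t$ and $\cond(Z)\le0.55\,e^{h(t)}$. Since $D$ is real, $\norm{e^{itB}}\le0.55\,e^{h(t)}$.

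Iterating Duhamel's formula gives
\begin{equation}\label{eq:dyson}
e^{itB}-e^{itA}=\sum_{q=1}^\infty\int e^{is_0A}(iE)e^{is_1A}\cdots(iE)e^{is_qA}\,ds_1\cdots ds_q .
\end{equation}
The $q$-th integral is over $s_0,\dots,s_q\ge0$ with $s_0+\dots+s_q=t$, a region of volume $t^q/q!$. The function $F(x)=x\,h(t/x)$ is concave for $x>0$, because $h$ is concave. Using the concavity of $h$ and then of $F$, we get for $q\ge1$
\[
\sum_{l=0}^qh(s_l)\le F(q+1)\le F(1)+q\bigl(F(2)-F(1)\bigr)=h(t)+q\bigl(2h(t/2)-h(t)\bigr).
\]
Since $\norm{e^{isA}}\le e^{h(s)}$ for $0\le s\le t$, the $q$-th term of~\eqref{eq:dyson} has norm at most $e^{h(t)}3^{-q}/q!$. Therefore,
\[
\norm{e^{itA}}\le\bigl(0.55+e^{1/3}-1\bigr)e^{h(t)}<0.95\,e^{h(t)},
\]
which is a contradiction.
\end{proof}

\subsection{Extremal matrices}

The links in the next construction are arranged in a hierarchy, as in Kakutani's example of a discontinuity of the spectral radius~\cite{halmos}. Here the pieces must be diagonalizable, so we shift their spectra apart. An error made in estimating one level would be squared at every later level. We avoid this by tuning each link so that a prescribed amplification is attained exactly.

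\begin{lemma}\label{lem:construction}
Let $\Lambda\ge2$ be an integer, and let $1=b_0\le b_1\le\cdots$. Put
\[
d_j=\Lambda^{-j-1}\frac{b_{j+1}}{b_j^2},\qquad \varepsilon_j=\sum_{l\ge j}d_l,
\]
and assume that $\varepsilon_0<\infty$. For each $L\ge0$ there is a real upper triangular matrix $G_L$ of size $2^L$ with the following properties.
\begin{enumerate}
\item Its eigenvalues are distinct and lie in $\Lambda^{-L}\mathbb Z\cap(-1,1)$, and $\norm{G_L}\le1+\varepsilon_0$.
\item The largest modulus of an entry of a spectral projection of $G_L$ onto an eigenvalue is $b_L$.
\item $\kappa_{G_L}(\varepsilon_j)\le4^jb_j$ for all $j\ge0$.
\item $\norm{e^{itG_L}}\ge b_L$ for some $t\in[0,2\pi\Lambda^L]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We start from $G_0=(0)$. Along with Property~2 and the location of the eigenvalues, we maintain the following property by induction: every entry of $(zI-G_L)^{-1}$ has the form $w/\prod_{x\in X}(z-x)$, with $w$ a constant and $X$ a subset of the spectrum.

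Let $\rho(z)$ be an entry of $(zI-G_L)^{-1}$, in position $(i_1,i_2)$, whose residue at some eigenvalue $\lambda$ has modulus $b_L$. Put $\eta=\Lambda^{-L-1}$. The other poles of $\rho$ are at distance at least $2\eta$ from $\lambda$, so
\[
\abs{\rho(\lambda+\eta)\rho(\lambda-\eta)}=\frac{b_L^2}{\eta^2}\prod_{x\in X\setminus\{\lambda\}}\frac{(\lambda-x)^2}{(\lambda-x)^2-\eta^2}\ge\frac{b_L^2}{\eta^2}.
\]
Choose $\eta'\in\{\eta,-\eta\}$ with $\abs{\rho(\lambda-\eta')}\ge b_L/\eta$, and consider
\[
G(d)=\begin{pmatrix}G_L&d\,e_{i_2}e_{i_1}^T\\0&G_L+\eta'I\end{pmatrix},\qquad d\ge0 .
\]
The two diagonal blocks have disjoint spectra. Both spectra lie in $\Lambda^{-L-1}\mathbb Z$, and in $(-1,1)$ because the shifts used so far sum in modulus to less than $1$. An entry in the upper right block of $(zI-G(d))^{-1}$ is $d$ times a product of two resolvent entries, one from each diagonal block. The form of the entries is thus preserved.

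One of these entries is $d\,\rho(z)\rho(z-\eta')$. Its residue at $\lambda$ has modulus at least $d\,b_L^2/\eta$. Hence the largest modulus of an entry of a spectral projection of $G(d)$ is at least $b_{L+1}$ for $d=d_L$. It equals $b_L$ for $d=0$, and it is continuous in $d$. We choose $d\in[0,d_L]$ for which it equals $b_{L+1}$, and set $G_{L+1}=G(d)$. This completes the induction.

Call the entry added in passing from $G_l$ to $G_{l+1}$, and its later copies, the links of level $l$. They occupy distinct rows and distinct columns of $G_L$, so together they form a matrix of norm at most $d_l$. This gives the norm bound in Property~1.

Let the columns of $V$ be real eigenvectors of $G_j$, each with largest entry of modulus $1$. A spectral projection is the product of a column of $V$ and the corresponding row of $V^{-1}$. By Property~2, the entries of $V^{-1}$ have modulus at most $b_j$, and so $\cond(V)\le4^jb_j$. For $j\le L$, deleting the links of levels $l\ge j$ changes $G_L$ by at most $\varepsilon_j$. What remains is a direct sum of translates of $G_j$, which is diagonalized by a direct sum of copies of $V$. This proves Property~3 for $j\le L$. For $j>L$ we diagonalize $G_L$ itself.

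Finally, the spectral projection onto $\lambda$ is the average of $e^{it(G_L-\lambda I)}$ over $0\le t\le2\pi\Lambda^L$, by Property~1. Thus Property~4 follows from Property~2.
\end{proof}

\subsection{The truncated matrix Chebyshev expansion}

We call a continuous function $f$ \emph{bounded on $\D$} if $\norm{f(A)}$ is bounded as $A$ ranges over the diagonalizable members of $\D$. This notion requires no smoothness. The next lemma uses the growth in Theorem~\ref{thm:main} in both directions.

\begin{lemma}\label{lem:functions}
Let $f$ be continuous.
\begin{enumerate}
\item If $\sum_n\abs{\alpha_n[f]}\tau(n)<\infty$, then $f(A)$ is defined through the Jordan form for every $A\in\D$, and
\[
\norm{f(A)-\SN(f)(A)}\le\sum_{n>N}\abs{\alpha_n[f]}\tau(n).
\]
\item If $f$ is supported in $[-1/4,1/4]$ and bounded on $\D$, then $\lvert\hat f(t)\rvert\le C/\Gamma_0(t/4)$.
\end{enumerate}
\end{lemma}

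\begin{proof}
Let $m$ be the size of the largest Jordan block of $A\in\D$. Then $\norm{e^{itA}}$ grows like $t^{m-1}$, so Lemma~\ref{lem:transfer} shows that $\sum_n\abs{\alpha_n[f]}n^{m-1}<\infty$. On $[-3/4,3/4]$ we have $T_n^{(l)}=O(n^l)$ for each $l$. The expansion therefore converges there to $f$, together with its first $m-1$ derivatives. This gives $\SN(f)(A)\to f(A)$, and the first claim follows.

For the second claim, let $A\in\D$ be diagonalizable. Checking on each eigenvector, we find that
\[
\hat f(t)\,e^{itA/4}=\int_{-3/8}^{3/8}f(A/4+xI)\,e^{-itx}\,dx .
\]
Every matrix $A/4+xI$ in this integral is a diagonalizable member of $\D$.
\end{proof}

\begin{theorem}\label{thm:rates}
Let $\phi(u)=\gamma u$, and write $E_N(f)=\sup_{A\in\D}\norm{f(A)-\SN(f)(A)}$.
\begin{enumerate}
\item Let $\gamma<1$ and $r>s=\gamma/(1-\gamma)$. If $f^{(r)}$ has total variation $V<\infty$, then $E_N(f)\le CVN^{s-r}$ for $N\ge2r$, with $C$ independent of $f$. This statement is false with any smaller exponent.
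\item Let $\gamma\ge1$ and $\beta=\log_2\frac{2\gamma}{1+\gamma}$. If $f\in G^\sigma$ and $\sigma\beta<1$, then $E_N(f)\le C\exp(-cN^{1/\sigma})$.
\item If $\gamma=1$, some $f\in C^\infty$ is not bounded on $\D$. If $\gamma>1$ and $\sigma\beta>1$, some $f\in G^\sigma$ is not bounded on $\D$.
\end{enumerate}
\end{theorem}

\begin{proof}
The two upper bounds follow by inserting Theorem~\ref{thm:coef} or~\eqref{eq:gevrey}, and the estimates of $\tau$, into Lemma~\ref{lem:functions}.

For the sharpness in the first claim, fix $0<s'<s$. By Appendix~\ref{apx:lower}, there are $a$ and $\Lambda$ such that $\D$ contains the matrices $A=aG_L$ built with $b_j=\Lambda^{s'j}$. The eigenvalues of $A$ are separated by $\eta=a\Lambda^{-L}$. One of them, say $\lambda$, has a spectral projection of norm at least $c\eta^{-s'}$. Let $f(x)=\chi((x-\lambda)/\eta)$, where $\chi$ is smooth, supported in $(-1/2,1/2)$, and $\chi(0)=1$. Then $V=C\eta^{-r}$ and $\abs{\alpha_n[f]}\le C\eta$. Consequently,
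\[
\norm{f(A)}\ge c\eta^{-s'},\qquad\norm{\SN(f)(A)}\le C\eta N^{1+s}.
\]
Fix $\nu>(1+s)/(1+s')$ and choose $L$ so that $\eta\asymp N^{-\nu}$. For large $N$ the first quantity dominates, and $E_N(f)\ge cVN^{\nu(s'-r)}$. Now let $s'\to s$ and $\nu\to1$.

For the third claim, let $f(x)=\chi(x)\sum_{j\ge1}a_j\cos(2^jx)$ with $a_j>0$. Here $\chi$ is supported in $[-1/4,1/4]$, and is the convolution square of a nonzero, even, nonnegative function in the relevant class. Since $\hat\chi\ge0$, we have $\hat f(2^j)\ge a_j\hat\chi(0)/2$. The choice $a_j=\exp(-j^{3/2})$ gives $f\in C^\infty$, and the choice $a_j=\exp(-2^{j/\sigma})$ gives $f\in G^\sigma$. In the respective cases, $a_j\Gamma_0(2^{j-2})\to\infty$. By Lemma~\ref{lem:functions}, $f$ is not bounded on $\D$.
\end{proof}

\subsection{The threshold for spectral filters}

Spectrum slicing, as in~\cite[Section 4.4]{SS}, ideally uses a filter that vanishes outside a window. No nonzero analytic function does this. The next theorem decides when such filters are available.

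\begin{theorem}\label{thm:filters}
Let $\phi$ and $g_j$ be as in Theorem~\ref{thm:main}(c).
\begin{enumerate}
\item If $\sum_j2^{-j}g_j<\infty$, then every open subinterval of $(-1,1)$ contains the support of a nonzero $f$ such that $\SN(f)(A)\to f(A)$ uniformly for $A\in\D$.
\item If $\sum_j2^{-j}g_j=\infty$, then a continuous function that is bounded on $\D$ and vanishes on an open subinterval of $[-1/2,1/2]$ vanishes on all of $[-1/2,1/2]$.
\end{enumerate}
For $\phi(u)=\mu u\log_2(u+u_*)$, the first alternative holds if and only if $\mu<1$.
\end{theorem}

\begin{proof}
Suppose that the series converges. By Theorem~\ref{thm:main}, the function $\omega(t)=\log\Gamma(4t)+2\log(1+t)$ has a finite integral in Theorem~\ref{thm:PW}. Take the resulting $\chi$, supported in the required subinterval of $(0,\pi)$, and define $f(\cos\theta)=\chi(\theta)$. Then $\abs{\alpha_n[f]}\le\abs{\hat\chi(n)}$, and $\tau(n)\le\Gamma(4n)$ by Lemma~\ref{lem:transfer}. Thus Lemma~\ref{lem:functions} gives uniform convergence.

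Suppose that the series diverges, and that $f$ contradicts the second claim. After a reflection, there is $x_0\in(-1/2,1/2)$ such that $f$ vanishes immediately to the left of $x_0$, but not on any right neighborhood. Take $\epsilon>0$ so small that $f=0$ on $[x_0-\epsilon,x_0]$ and $\abs{x_0}+\epsilon<1/2$. Choose $y\in(x_0,x_0+\epsilon/4)$ with $f(y)\ne0$, and let
\[
F(x)=f(y+\epsilon x)f(y-\epsilon x)\quad\text{for }\abs x\le1/2,\qquad F(x)=0\quad\text{otherwise}.
\]
Then $F$ is continuous, supported in $[-1/4,1/4]$, and $F(0)\ne0$. It is bounded on $\D$, since $yI\pm\epsilon A\in\D$ for $A\in\D$. By Lemma~\ref{lem:functions}, $\lvert\hat F(t)\rvert\le C/\Gamma_0(t/4)$. This contradicts Theorem~\ref{thm:PW} with $\omega(t)=\log\Gamma_0(t/4)$.

The last statement follows from $2^{-j}g_j\asymp j^{-1/\mu}$, which is Corollary~\ref{cor:profiles}(2).
\end{proof}

\subsection{From smoothness back to diagonalizability}

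We now show that a bound on $\kappa_A$ is also necessary. We use an averaged inner product, as in Sz.-Nagy's similarity theorem~\cite{nagy}, in which $A$ is nearly symmetric. The point is that $A$ can then be made exactly symmetric by a perturbation that is small in the original norm.

\begin{theorem}\label{thm:converse}
Let $\norm\cdot$ be the spectral norm. If $A\in\rms$, $\norm A\le1/2$ and $0<\delta\le1$, then
\[
\kappa_A(\delta)\le2\max_{\operatorname{Im}z=\delta}\norm{(zI-A)^{-1}} .
\]
In particular, if $\norm{f(A)}\le K\norm f_{C^r[-1,1]}$ for all smooth $f$, then $\kappa_A(\delta)\le C_rK\delta^{-r-1}$.
\end{theorem}

\begin{proof}
Denote the maximum by $M$, and note that $M\ge1$. Since $A$ is real, the maximum on $\operatorname{Im}z=-\delta$ is the same, and
\[
Q=\int_{-\infty}^\infty e^{-2\delta\abs t}e^{-itA^T}e^{itA}\,dt
\]
is real and symmetric. The resolvent is bounded by $(\abs{\operatorname{Re}z}-1/2)^{-1}$ for $\abs{\operatorname{Re}z}\ge1$. So Plancherel's theorem gives, for a unit vector $x$,
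\[
x^*Qx=\frac1{2\pi}\sum_\pm\int_{-\infty}^\infty\norm{((\xi\pm i\delta)I-A)^{-1}x}^2d\xi\le\frac{2M^2+4}{\pi}\le2M^2 .
\]
Also, $\norm{e^{itA}x}\ge e^{-\abs t/2}$ gives $x^*Qx\ge2/3$. Thus $S=Q^{1/2}$ satisfies $\cond(S)\le2M$.

Put $W=SAS^{-1}$. Translating the variable in the definition of $Q$ shows that $\norm{e^{itW}}\le e^{\delta\abs t}$. Differentiating at $t=0$, we obtain $\norm{W-W^T}\le2\delta$. In a real orthonormal basis in which $S=\diag(e^{y_1},\dots,e^{y_k})$, define
\[
E_{jl}=\frac{(W-W^T)_{jl}}{2\cosh(y_j-y_l)} .
\]
The function $1/\cosh$ is the Fourier transform of a probability density. Hence $2E$ is an average of unitary conjugates of $W-W^T$, and $\norm E\le\delta$. Moreover, $E^T=-E$ and $SES^{-1}+S^{-1}ES=W-W^T$. These two identities say that $S(A-E)S^{-1}$ is symmetric. Therefore $\kappa_A(\delta)\le\cond(S)$.

For the last statement, apply the hypothesis to the real and imaginary parts of $x\mapsto1/(z-x)$.
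\end{proof}

\section{Examples}\label{sec:examples}

The examples in this section are computed analytically, in the spectral norm.

\subsection{Block triangular matrices and Jordan blocks}

Let $A$ be real and block upper triangular, with $m$ symmetric diagonal blocks of arbitrary sizes and $\norm A\le1/2$. Its $l$-th block superdiagonal $A_l$ is a Fourier coefficient of a family of unitary conjugates of $A$, so $\norm{A_l}\le1/2$. For $\delta\le1/2$, the matrix $A+\sum_{l\ge1}\delta^lA_l^T$ is within $\delta$ of $A$. Conjugating it by $\diag(\delta^{-1/2}I,\dots,\delta^{-m/2}I)$ makes it symmetric. Hence
\[
\kappa_A(\delta)\le\delta^{-(m-1)/2}.
\]
The same exponent appears in~\cite[Theorem 3.8]{davies}. For $m=2$ we have $\gamma=1/2$ and $s=1$, which agrees with the loss of one derivative in~\cite{SS}. Already $m=3$ gives the critical value $\gamma=1$.

With real eigenvalues this exponent cannot be lowered, in contrast to~\cite{BKMS}. Let $J$ be the nilpotent Jordan block of size $m$, and let $B=Z^{-1}DZ$, with $D$ real and diagonal, be within $\delta\le1/16$ of $J$. Then $\tr B^2\le3m\delta$. For $z=i\sqrt\delta$, the inequality of arithmetic and geometric means gives $\abs{\det(zI-B)}\le(2\sqrt\delta)^m$. On the other hand, $m-1$ singular values of $zI-B$ are at least $1/2$, and the remaining one is at least $\sqrt\delta/\cond(Z)$. Thus $\kappa_J(\delta)\ge\frac12(16\delta)^{-(m-1)/2}$.

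\subsection{Evaluation by diagonalizing a nearby matrix}

Davies~\cite{davies} proposed to replace $f(A)$ by $Z^{-1}f(D)Z$, where $B=Z^{-1}DZ$ is close to $A$. Our bounds justify this for non-analytic $f$. Let $\phi(u)=\gamma u$ with $\gamma\ge1$, and let $f\in G^\sigma$ with $\sigma>1$ and $\sigma\beta<1$. For $A\in\D(\phi,K)$ and $\delta\le1/4$, take real $Z$ and $D$ with $\norm{A-B}\le\delta$ and $\cond(Z)\le2K\delta^{-\gamma}$. Then
\[
\norm{f(A)-Z^{-1}f(D)Z}\le C\delta,
\]
where $C$ depends only on $f$, $\gamma$ and $K$, although $\delta\cond(Z)$ may be large.

Indeed, $\kappa_B(2\epsilon)$ is at most $\kappa_A(\epsilon)$ for $\epsilon\ge\delta$, and at most $\cond(Z)$ for $\epsilon<\delta$. So $A$ and $B/2$ both belong to $\D(\phi,2K)$. With the function $\Gamma$ of that class, Duhamel's formula gives $\norm{e^{itA}-e^{itB}}\le\delta\abs t\Gamma(2t)^2$. Multiply $f$ by a $G^\sigma$ cutoff that is supported in $(-1,1)$ and equals $1$ near $[-3/4,3/4]$. Then $\lvert\hat f(t)\rvert\le C\exp(-c\abs t^{1/\sigma})$, and the claim follows by Fourier inversion.

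\begin{appendices}

\section{Complementary proofs}\label{apx:proofs}

We prove Theorem~\ref{thm:main} by comparing $\tau$ with $\Gamma$, bounding $\Gamma$ from above, and bounding $\Gamma_0$ from below.

\subsection{Preliminary comparisons}

\begin{lemma}\label{lem:transfer}
We have $\tau(n)\le\Gamma(4n)$ for all $n$, and $\Gamma(n/2)\le2\tau(n)$ for $n\ge13$.
\end{lemma}

\begin{proof}
Let $A\in\D$, and define $\Theta=\arcsin A$ by the power series, so that $\norm\Theta\le\pi/6$. The series has nonnegative coefficients. Hence $\arcsin$ has Lipschitz constant at most $\arcsin'(3/4)<2$ on matrices of norm at most $3/4$. For such matrices it maps $Z^{-1}DZ$ to $Z^{-1}\arcsin(D)Z$. Therefore $\kappa_{\Theta/4}(\delta)\le\kappa_A(\delta)$ for $\delta\le1/4$, while $\kappa_{\Theta/4}(\delta)=1$ for larger $\delta$. Thus $\Theta/4\in\D$, and the first bound follows from $T_n(A)=\cos(\frac{n\pi}{2}I-n\Theta)$.

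Conversely, let $X\in\D$ and $x\in\{0,\pi/(2n)\}$, so that $x\le1/8$. The matrix $A_x=\sin(X/2+xI)$ has norm at most $\sinh(3/8)<1/2$. The map $Y\mapsto\sin(Y/2+xI)$ has Lipschitz constant at most $\frac12\cosh(7/8)<1$ on $\norm Y\le3/2$. Hence $A_x\in\D$. The two matrices $T_n(A_x)$ are the cosine and the sine of $\frac n2(\pi I-X)$, so $\norm{e^{inX/2}}\le2\tau(n)$.
\end{proof}

In case (c), the recursion reads $g_{j+1}+u_{j+1}=2g_j$. We claim that
\begin{equation}\label{eq:geometric}
\frac{2\gamma}{1+\gamma}\,g_j\le g_{j+1}\le2g_j,\qquad(1+c)u_j\le u_{j+1}\le2u_j .
\end{equation}
The first pair of inequalities follows from $0\le u_{j+1}\le g_{j+1}/\gamma$. It implies $u_j<u_{j+1}\le2u_j$, since $\phi(2u_j)\ge2g_j$. Convexity on $[u_j,2u_j]$ then gives $g_{j+1}-g_j\le\phi(2u_j)(u_{j+1}/u_j-1)$. As $\phi(2u_j)\le Cg_j$, the remaining inequality follows.

In particular, none of the estimates in Theorem~\ref{thm:main} changes when $n$ is multiplied by a constant. By Lemma~\ref{lem:transfer}, it suffices to treat $\Gamma$ and $\Gamma_0$.

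\subsection{The upper bounds in Theorem~\ref{thm:main}}

In each case we give one function $h$ for which Lemma~\ref{lem:doubling} applies to all $A\in\D$. We always have $t_0\ge1$. Concavity and $h(0)>0$ give $h(t)\le2h(t/2)$, so $\delta_t<1$ for $t\ge t_0$.

\emph{Case (a).} Take $t_0=1$ and $e^{h(t)}=C_0(1+t)^s$ with $C_0>e$. Then $1/\delta_t\le3C_0(1+t)^{1+s}$. Since $\gamma(1+s)=s$, we get $\kappa_A(\delta_t)\le K(3C_0)^\gamma(1+t)^s$. This implies~\eqref{eq:super} for large $C_0$.

\emph{Case (b).} Take $h(t)=\log^2(t+e)+C_0$, which is concave. Condition~\eqref{eq:super} follows from
\[
2\bigl(h(t)-h(t/2)\bigr)\ge\log(6Kt).
\]
The left side does not depend on $C_0$, and is asymptotic to $4\log2\cdot\log t$. The inequality thus holds beyond some $t_0\ge1$, and we take $C_0=t_0$.

\emph{Case (c).} Fix $M$ with $(\gamma-1)M\ge\gamma\log2$. Next fix $M_0>0$ so large that the numbers $w_j=M(j-2)+M_0-\log(6\cdot2^j)$ satisfy
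\begin{equation}\label{eq:slack}
\gamma w_j\ge M(j+1)+M_0+\log(2K),\qquad j\ge1 .
\end{equation}
This is possible because $\gamma>1$. For a large integer $J$, set
\[
h(2^j)=g_{j+J}-Mj-M_0,\qquad j\ge0,
\]
and let $h$ be affine on $[0,2]$ and on each $[2^j,2^{j+1}]$. For $j\ge1$, the line that agrees with $h$ on $[2^{j-1},2^j]$ takes at $0$ the value
\[
v_j=2h(2^{j-1})-h(2^j)=u_{j+J}-M(j-2)-M_0 .
\]
By~\eqref{eq:geometric}, for large $J$ the sequence $v_j$ is increasing, which means that $h$ is concave. For large $J$ we also have $h(0)=v_1>2$ and $h(2)>2$. We take $t_0=2$.

Let $t=(1-\theta)2^j+\theta2^{j+1}$, with $j\ge1$ and $0\le\theta\le1$. Denote by $\bar u$ the same convex combination of $u_{j+J}$ and $u_{j+J+1}$, and by $\bar g$ that of $g_{j+J}$ and $g_{j+J+1}$. Then
\[
0\le\log(1/\delta_t)=(1-\theta)v_j+\theta v_{j+1}+\log(3t)\le\bar u-w_j .
\]
By~\eqref{eq:slope}, convexity and~\eqref{eq:slack},
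\[
\phi\bigl(\log(1/\delta_t)\bigr)\le\bar g-\gamma w_j\le\bar g-M(j+1)-M_0-\log(2K)\le h(t)-\log(2K).
\]
This gives~\eqref{eq:super}. We conclude that $\log\Gamma(2^j)\le g_{j+J}\le2^Jg_j$.

\subsection{The lower bounds in Theorem~\ref{thm:main}}\label{apx:lower}

Suppose that the data in Lemma~\ref{lem:construction} satisfy
\begin{equation}\label{eq:sub}
4^{j+1}b_{j+1}\le C\exp\phi\bigl(\log(1/\varepsilon_j)\bigr)\qquad\text{for all large }j .
\end{equation}
For $\varepsilon_{j+1}\le\delta<\varepsilon_j$, Property~3 gives $\kappa_{G_L}(\delta)\le4^{j+1}b_{j+1}$. Hence there is $K_1\ge1$ such that $\kappa_{G_L}(e^{-u})\le K_1e^{\phi(u)}$ for all $L$ and all $u\ge0$.

Choose $a>0$ with $a(1+\varepsilon_0)\le\min(1/2,K_1^{-1/\gamma})$. We check that $aG_L\in\D(\phi,1)$. Write $\delta=e^{-u}$. For $\delta\le a$, \eqref{eq:slope} gives $\kappa_{aG_L}(\delta)\le K_1a^\gamma e^{\phi(u)}\le e^{\phi(u)}$. For $a<\delta<a(1+\varepsilon_0)$, we have $\kappa_{aG_L}(\delta)\le K_1\le\delta^{-\gamma}\le e^{\phi(u)}$. For larger $\delta$, we have $\kappa_{aG_L}(\delta)=1$. Property~4 now yields
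\begin{equation}\label{eq:lower}
\Gamma_0(2\pi\Lambda^L/a)\ge b_L .
\end{equation}
It remains to choose $\Lambda$ and $b_j$.

\emph{Case (a).} Let $0<s'<s$, so that $\gamma(1+s')>s'$. Take $b_j=\Lambda^{s'j}$, with $\Lambda$ so large that $4\Lambda^{s'}\le\Lambda^{\gamma(1+s')}$. Then $\varepsilon_j\le C\Lambda^{-(1+s')j}$, and~\eqref{eq:sub} holds. By~\eqref{eq:lower}, $\Gamma_0(t)\ge ct^{s'}$.

\emph{Case (b).} Take $\Lambda=16$ and $b_j=2^{j(j-1)/2}$. Then $d_j=4^{-j-2}/b_{j+1}$ and $\varepsilon_j\le2d_j$. Thus $4^{j+1}b_{j+1}\varepsilon_j\le1/2$, which is~\eqref{eq:sub}. By~\eqref{eq:lower}, $\log\Gamma_0(t)\ge c\log^2t$ for large $t$.

\emph{Case (c).} Take $\Lambda=2$, $b_0=1$, and $b_j=\exp(g_j+Mj)$ for $j\ge1$, where $(\gamma-1)M\ge\log4$. By the recursion,
\[
\log(1/d_j)=u_{j+1}+M(j-1)+(j+1)\log2,\qquad j\ge1 .
\]
So $\varepsilon_j\le2d_j$ for $j\ge1$, and~\eqref{eq:slope} gives $\phi(\log(1/\varepsilon_j))\ge g_{j+1}+\gamma M(j-1)$. This implies~\eqref{eq:sub}. By~\eqref{eq:lower}, $\log\Gamma_0(2^{L+1}\pi/a)\ge g_L$ for $L\ge1$. The proof of Theorem~\ref{thm:main} is complete. \qed

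\subsection{Proof of Corollary~\ref{cor:profiles}}

If $\phi(u)=\gamma u$, then $g_j=\gamma\,2^{\beta j}$, which is the first claim. In general, the recursion gives
\begin{equation}\label{eq:product}
2^{-j}g_j=g_0\prod_{l=1}^j\Bigl(1+\frac{u_l}{g_l}\Bigr)^{-1}.
\end{equation}

For the second claim, $u_j/g_j=1/(\mu\log_2(u_j+u_*))$, which is of order $1/j$ by~\eqref{eq:geometric}. Then~\eqref{eq:product} gives $\log_2g_j=j+O(\log j)$, and so $\log_2u_j=j+O(\log j)$. It follows that $u_j/g_j=1/(\mu j)+O(j^{-2}\log j)$. Using~\eqref{eq:product} again, we get $2^{-j}g_j\asymp j^{-1/\mu}$.

For the third claim, the decreasing sequence~\eqref{eq:product} has a positive limit exactly when $\sum_ju_j/g_j<\infty$. By~\eqref{eq:geometric}, $u_j/g_j\asymp\int_{u_j}^{u_{j+1}}du/\phi(u)$. \qed

\end{appendices}

\end{document}
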